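\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,parskip}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\widehat{\mathbb E}_n}
\newcommand{\W}{\mathbb W}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\bi}{{\bm i}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\pto}{\overset{\mathrm p}{\to}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title[Maximum Score with Multiway Dependence]{A Short Proof of Asymptotic Normality for\\ Maximum Score with Multiway Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\citet{CR} showed that the maximum score estimator has a Gaussian limit at a parametric rate when the data are clustered in two or more dimensions. They deduced this from a general theorem on non-smooth M-estimators. We give short proofs of both results at full strength, including the validity of the modified bootstrap for maximum score. A moment bound, obtained by counting the clusters that cells share, replaces the maximal inequality behind the original argument. The proof uses no VC theory, symmetrisation, chaining or higher-order projections, and no preliminary rate of convergence. Combined with a classical chaining step, the same bound also yields their two-scale limit theorem without its VC-type conditions.
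\end{abstract}

\maketitle

\section{Introduction}

With independent observations, the maximum score estimator of \citet{Manski} has a cube-root rate and a non-normal limit \citep{KP}. \citet{CR}, henceforth CR, found that clustering along $K\ge2$ dimensions changes both. Their main result is asymptotic normality at rate $n^{1/2}$, where $n$ counts the clusters in the shortest dimension. It comes in a general form, their Theorem~1, and in a form with low-level conditions for maximum score, their Proposition~1(a). This paper reproves the two as Theorem~\ref{thm:main} and Proposition~\ref{prp:ms}.

The first-order projection of the maximum score criterion is smooth. The difficulty is to show that the discontinuous remainder is uniformly negligible. CR split it into $2^K-K-1$ Hoeffding components and bound the entropy of localised VC classes. To each component they apply the maximal inequality of \citet[Theorem~4]{CC}, which in turn rests on symmetrisation for exchangeable arrays. They then prove a rate and, from it, a linearisation. Their bootstrap result needs further symmetrisation and contraction arguments, and an expansion around a random centre.

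We keep the remainder in one piece and expand its $q$th moment. A product over $q$ cells has mean zero unless every cell shares two of its clusters with the others. Among the surviving products, those with much extra sharing are rare. Those with little contain many independent factors, each of them small. The resulting bound (Lemma~\ref{lem:moment}) gains a power of $n$ that does not depend on $q$, so one union bound over a fine grid makes it uniform (Lemma~\ref{lem:uniform}). One comparison of criterion values then linearises the estimator (Lemma~\ref{lem:argmax}). Bounded weights do not affect the count, so the same three lemmas cover the bootstrap. The only limit theorems used are the law of large numbers and the Lindeberg central limit theorem.

For $K=2$ the count is accurate enough to reach the cube-root scale. Section~\ref{sec:two} uses this to recover Theorem~3 of CR; the main result does not depend on that section. We do not revisit their other bootstrap theorems, their results on size control or their Proposition~1(b).

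Several ideas are borrowed. Separating a discontinuous criterion into a smooth projection and a degenerate remainder is the method of \citet{Sherman}. Lemma~\ref{lem:argmax} condenses a standard argument \citep{Pollard,Sherman}, with the remainder normalised as in \citet{Andrews}. \citet{AP} combine high moments with bracketing for mixing sequences, and the single grid goes back at least to \citet{Bahadur}. Expanding moments over hypergraphs is also classical; see \citet{SS} for polynomials in independent variables and \citet{LeMinh} for related counts in two-way arrays. \citet{GLZ} give much finer moment inequalities for canonical U-statistics, and \citet{DDG} and \citet{CKS} develop maximal inequalities for exchangeable arrays. The envelope, identification and derivative calculations for maximum score follow \citet{KP} and CR. Our contribution is the short count in Lemma~\ref{lem:moment} and the observation that it is all the theorem needs.

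\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_q$ for the $L_q$ norm, and $x_+=\max\{x,0\}$. Constants $C$ may change between lines but never depend on $n$. Convergence in law is $\leadsto$, and $d_{\rm BL}$ is the bounded Lipschitz distance between laws $\mathcal L(\cdot)$. Probability spaces are complete, and probabilities and expectations of non-measurable quantities are outer ones. A $\delta$-net of a set is a subset that comes within $\delta$ of each of its points.

\section{Non-Smooth M-Estimation with Multiway Clustering}
\label{sec:general}

Fix $K\ge2$. The observations $W_\bi$ are indexed by \emph{cells} $\bi\in\mathcal I_n=\prod_{k=1}^K\{1,\dots,N_{n,k}\}$, and $n=\min_kN_{n,k}\to\infty$. Cell $\bi$ belongs to the $K$ \emph{clusters} $(k,i_k)$. As in CR, the array is separately exchangeable and dissociated, and we work with its Aldous--Hoover--Kallenberg form.

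\begin{assumption}\label{asm:array}
$W_\bi=\tau(\bm U_\bi)$ for a Borel map $\tau$, where $\bm U_\bi=(U_{\bi\odot\bm e}:\bm e\in\{0,1\}^K\setminus\{\bm0\})$, $\odot$ is the coordinatewise product, and latent variables $U$ with distinct labels are independent and uniform on $[0,1]$.
\end{assumption}

\subsection{The first-order decomposition and its remainder}

Let $U_{k,j}$ be the shock of cluster $(k,j)$, that is, the latent variable whose label has $j$ in position $k$ and zeros elsewhere. Write $W=W_{(1,\dots,1)}$ and, for integrable $f$,
\[
Pf=\E f(W),\qquad P_kf(u)=\E[f(W)\mid U_{k,1}=u],\qquad \pi_kf=P_kf-Pf.
\]
Define $\rho_\bi[f]$ by
\begin{equation}\label{eq:decomp}
f(W_\bi)=Pf+\sum_{k=1}^K\pi_kf(U_{k,i_k})+\rho_\bi[f].
\end{equation}
Then $\E[\rho_\bi[f]\mid U_{k,i_k}]=0$ for every $k$.

Let $\En$ denote the average over $\bi\in\mathcal I_n$. Call weights $w=(w_\bi)$ \emph{admissible} if they are independent of the latent variables and bounded by a constant free of $n$. Put
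\[
R_n^w[f]=\En\bigl[w_\bi\rho_\bi[f]\bigr],
\]
and omit the superscript when $w\equiv1$. Two cells are independent unless they share a cluster, and at most a fraction $K/n$ of pairs do. Hence, for admissible weights and square-integrable $a_\bi=a(\bm U_\bi)$,
\begin{equation}\label{eq:lln}
\bigl\|\En[w_\bi(a_\bi-\E a_\bi)]\bigr\|_2\le Cn^{-1/2}\|a_\bi\|_2 .
\end{equation}
The remainder obeys a much stronger bound.

\begin{lemma}[Moments of the remainder]\label{lem:moment}
Let Assumption~\ref{asm:array} hold, $w$ be admissible, $|f|\le2$ and $q\ge2$ be even. Then
\[
\|R_n^w[f]\|_q\le Cn^{-1}\bigl(P|f|+n^{-1}\bigr)^{1/(2K)},
\]
where $C$ depends only on $K$, $q$ and the bound on $w$. If $K=2$, the exponent $1/(2K)$ can be replaced by $1/2$.
\end{lemma}

To make the bound uniform we use brackets.

\begin{assumption}\label{asm:bracket}
$T\subset\R^d$ is bounded, and $m_t$, $t\in T$, are measurable functions with $|m_t|\le1$. There are integrable $D_1,\dots,D_K$ and, for each $t\in T$ and $\delta>0$, a measurable $\Psi_{t,\delta}\le2$ such that
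\[
\sup_{s\in T:\|s-t\|\le\delta}|m_s-m_t|\le\Psi_{t,\delta},\qquad
P_k\Psi_{t,\delta}\le\delta D_k\ \text{ almost surely for each }k.
\]
\end{assumption}

\begin{lemma}[Uniform bound]\label{lem:uniform}
Under Assumptions~\ref{asm:array} and~\ref{asm:bracket}, for admissible $w$ and $t_0\in T$,
\[
\E\sup_{t\in T}\frac{|R_n^w[m_t-m_{t_0}]|}{\|t-t_0\|^2+n^{-1}}\le Cn^{-1/(8K)}.
\]
\end{lemma}

\subsection{The estimator and its asymptotic normality}

Let $\theta_0$ be an interior point of $\Theta\subseteq\R^d$, let $A_0$ be symmetric and positive definite, and let $0<\sigma_n\to0$. Call random functions $e_n$ \emph{$\sigma_n$-negligible} if
\[
\sup_{\theta\in\Theta:\|\theta-\theta_0\|\le\eta_n}\frac{|e_n(\theta)|}{\|\theta-\theta_0\|^2+\sigma_n^2}\pto0
\qquad\text{for every non-random }\eta_n\to0 .
\]
When $\sigma_n=n^{-1/2}$ we simply say \emph{negligible}.

\begin{lemma}[Linearisation]\label{lem:argmax}
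Suppose that
\[
Q_n(\theta)-Q_n(\theta_0)=(\theta-\theta_0)'S_n-\tfrac12(\theta-\theta_0)'A_0(\theta-\theta_0)+e_n(\theta),
\]
where $S_n=O_P(\sigma_n)$ and $e_n$ is $\sigma_n$-negligible. If $\theta_n\pto\theta_0$ and $Q_n(\theta_n)\ge\sup_\Theta Q_n-o_P(\sigma_n^2)$, then $\theta_n-\theta_0=A_0^{-1}S_n+o_P(\sigma_n)$.
\end{lemma}

Given integrable functions $m_\theta$, $\theta\in\Theta$, let $\widehat M_n(\theta)=\En[m_\theta(W_\bi)]$ and $M_0(\theta)=Pm_\theta$. The estimator is any measurable $\widehat\theta_n\in\Theta$ with $\widehat M_n(\widehat\theta_n)\ge\sup_\Theta\widehat M_n-o_P(n^{-1})$.

\begin{assumption}\label{asm:general}
\hfill
\begin{enumerate}[(i)]
\item $\widehat\theta_n\pto\theta_0$, and $M_0(\theta_0+h)-M_0(\theta_0)=-\frac12h'A_0h+o(\|h\|^2)$ as $h\to0$.
\item For each $k$ there is a centred, square-integrable vector $\Delta_k=\Delta_k(U_{k,1})$ such that, whenever $\eta_n\to0$,
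\[
\sup_{0<\|h\|\le\eta_n}\frac{\bigl|\En\bigl[\{\pi_k(m_{\theta_0+h}-m_{\theta_0})-h'\Delta_k\}(U_{k,i_k})\bigr]\bigr|}{\|h\|(\|h\|+n^{-1/2})}\pto0 .
\]
\item $\sup_{\|h\|\le\eta_n}|R_n[m_{\theta_0+h}-m_{\theta_0}]|$ is $O_P(n^{-1})$ whenever $\eta_n\to0$, and $o_P(n^{-1})$ whenever $\eta_n=O(n^{-1/2})$.
\end{enumerate}
\end{assumption}

Assumptions~3 and~4 of CR imply these conditions. They require (ii) and (iii) in mean, impose (iii) on each of the Hoeffding components that sum to $R_n$, and add VC-type and measurability conditions.

\begin{theorem}[Theorem~1 of CR]\label{thm:main}
Let Assumptions~\ref{asm:array} and~\ref{asm:general} hold, and let $n/N_{n,k}\to\lambda_k\ge0$ for each $k$. With $\bar\psi_n=\sum_k\En[\Delta_k(U_{k,i_k})]$,
\begin{equation}\label{eq:main}
n^{1/2}(\widehat\theta_n-\theta_0)=A_0^{-1}n^{1/2}\bar\psi_n+o_P(1)\leadsto N(0,V),\qquad
V=A_0^{-1}\Bigl(\sum_k\lambda_k\E[\Delta_k\Delta_k']\Bigr)A_0^{-1}.
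\end{equation}
\end{theorem}

\subsection{The two-scale limit when $K=2$}
\label{sec:two}

In this subsection the law of the array, and hence $\Delta_k$, may depend on $n$, while $\theta_0$, $A_0$ and the function $\Lambda$ below are fixed. Write $U^\circ_\bi=(U_{1,i_1},U_{2,i_2})$ and $U^\circ=U^\circ_{(1,1)}$. The next conditions are among those of Theorem~3 of CR; the VC-type requirements are omitted.

\begin{assumption}\label{asm:two}
$K=2$, $N_{n,k}/n\to1$ for $k=1,2$, and $\Theta$ contains the closed ball $\mathcal N$ of radius $\eta_0>0$ around $\theta_0$.
\begin{enumerate}[(i)]
\item The map $(\theta,x)\mapsto m_\theta(x)$ is Borel and $|m_\theta|\le1$. Assumption~\ref{asm:general}(i) holds with a remainder uniform in $n$, and Assumption~\ref{asm:general}(ii) holds with $n^{-2/3}$ for $n^{-1/2}$. The optimisation tolerance is $o_P(n^{-4/3})$.
\item $\sup_n\E\|\Delta_k\|^2<\infty$, and the ratios $\|\Delta_k\|^2/\E\|\Delta_k\|^2$ are uniformly integrable (with $0/0=0$).
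\item For some $\dot m$ with $\sup_n\E\dot m(U^\circ)^2<\infty$, all $\theta\in\mathcal N$ and all $0<\delta\le\eta_0$,
\[
\E\Bigl[\sup_{t\in\mathcal N:\|t-\theta\|\le\delta}|m_t(W)-m_\theta(W)|\Bigm|U^\circ\Bigr]\le\delta\,\dot m(U^\circ).
\]
\item $\delta_n^{-1}P(m_{\theta_n+\delta_nv}-m_{\theta_n})^2\to\Lambda(v)$ whenever $0<\delta_n\to0$ and $\theta_n\to\theta_0$, where $\Lambda$ is continuous and positive away from zero.
\end{enumerate}
\end{assumption}

Let $\Omega_n=\var(\bar\psi_n)$, $\sigma_n^2=\|A_0^{-1}\Omega_nA_0^{-1}\|+n^{-4/3}$ and $c_n=(n^{2/3}\sigma_n)^{-1}$. Let $\W$ be a continuous centred Gaussian process on $\R^d$ with covariance $\frac12\{\Lambda(u)+\Lambda(v)-\Lambda(u-v)\}$.

\begin{theorem}[Theorem~3 of CR]\label{thm:two}
Under Assumptions~\ref{asm:array} and~\ref{asm:two}, $\W(v)-\frac12v'A_0v$ almost surely has a unique maximiser $\calZ$, whose law is symmetric. With $G_n\sim N(0,\Omega_n)$ independent of $\calZ$,
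\[
d_{\rm BL}\Bigl(\mathcal L\bigl(\sigma_n^{-1}(\widehat\theta_n-\theta_0)\bigr),\ \mathcal L\bigl(\sigma_n^{-1}A_0^{-1}G_n+c_n\calZ\bigr)\Bigr)\to0 .
\]
In addition:
\begin{enumerate}[(a)]
\item $c_n\to0$ implies $\widehat\theta_n-\theta_0=A_0^{-1}\bar\psi_n+o_P(\sigma_n)$;
\item $n^{4/3}\Omega_n\to\Omega$ implies $n^{2/3}(\widehat\theta_n-\theta_0)\leadsto A_0^{-1}G+\calZ$, for $G\sim N(0,\Omega)$ independent of $\calZ$.
\end{enumerate}
\end{theorem}

The results of this section are proved in Appendix~\ref{app:general}.

\section{Asymptotic Normality of the Maximum Score Estimator}
\label{sec:ms}

We return to a fixed law and any $K\ge2$. Let $W=(Y,X)$ with $Y\in\{-1,1\}$ and $X\in\R^d$, $d\ge2$. For $\beta$ on the unit sphere $\mathbb S^{d-1}$, let $m_\beta(y,x)=\ind\{yx'\beta\ge0\}$, with $\widehat M_n(\beta)$ and $M_0(\beta)$ as before. Put $g_0(X)=\E[Y\mid X]$.

\begin{assumption}\label{asm:model}
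For some $\beta_0\in\mathbb S^{d-1}$, $Y=2\ind\{X'\beta_0\ge\epsilon\}-1$ and $\mathrm{Med}[\epsilon\mid X]=0$ almost surely. Every other $\beta\in\mathbb S^{d-1}$ has $\Pr\{g_0(X)\ne0,\ \sgn(X'\beta)\ne\sgn(X'\beta_0)\}>0$.
\end{assumption}

Let the columns of $B_0$ be an orthonormal basis of $\beta_0^\perp$, and use the chart
\[
\beta(\theta)=B_0\theta+(1-\|\theta\|^2)^{1/2}\beta_0,\qquad\theta\in\Theta=\{\theta\in\R^{d-1}:\|\theta\|<1\},\qquad\theta_0=0 .
\]
The estimator is any measurable $\widehat\beta_n\in\mathbb S^{d-1}$ with $\widehat M_n(\widehat\beta_n)\ge\sup_\Theta\widehat M_n(\beta(\theta))-o_P(n^{-1})$, and $\widehat\theta_n=B_0'\widehat\beta_n$.

\begin{assumption}\label{asm:smooth}
The following hold for some $\eta>0$ and $a\ge0$.
\begin{enumerate}[(i)]
\item For each $k$, $X$ has a density $p_k(x\mid u)$ given $U_{k,1}=u$. This density and $g_k(x,u)=\E[Y\mid X=x,U_{k,1}=u]$ are $C^1$ in $x$, and for a square-integrable $D_k$,
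\[
p_k+\|\nabla_xp_k\|+p_k\|\nabla_xg_k\|\le D_k(u)(1+\|x\|)^{-d-2-\eta}.
\]
\item $X$ has a $C^1$ density $f_X$, and $F(t\mid x)=\Pr(\epsilon\le t\mid X=x)$ has a jointly $C^1$ version. They satisfy
\[
f_X+\|\nabla f_X\|\le C(1+\|x\|)^{-d-2-\eta-a},\qquad
\bigl(\partial_tF+\|\nabla_xF\|\bigr)\big|_{t=x'\beta_0}\le C(1+\|x\|)^a .
\]
\item With the version $g_0(x)=2F(x'\beta_0\mid x)-1$, the function $f_X\,\beta_0'\nabla g_0$ is positive on a non-empty relatively open subset of $\beta_0^\perp$.
\end{enumerate}
\end{assumption}

These requirements are contained in Assumptions~6 and~7 of CR. The curvature and the scores are
\begin{equation}\label{eq:scores}
A_0=\int_{\R^{d-1}}tt'f_X(B_0t)\,\beta_0'\nabla g_0(B_0t)\,dt,\qquad
\Delta_k(u)=\int_{\R^{d-1}}t\,g_k(B_0t,u)\,p_k(B_0t\mid u)\,dt .
\end{equation}

For the bootstrap, let $\xi_{k,j}$ be bounded variables of variance one, independent of each other and of the latent variables, and identically distributed for each $k$. Let $\bar\xi_k$ be their average over $j\le N_{n,k}$. CR consider two schemes.
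\begin{enumerate}[(i)]
\item Multiplier: $\E\xi_{k,j}=0$ and $\xi_\bi=1+\sum_k(\xi_{k,i_k}-\bar\xi_k)$.
\item Pigeonhole: $\xi_{k,j}\ge0$, $\E\xi_{k,j}=1$ and $\xi_\bi=\prod_k(\xi_{k,i_k}/\bar\xi_k)$, with $0/0=1$.
\end{enumerate}
Given a symmetric matrix $\widetilde A_n$, the modified bootstrap estimator $\widetilde\theta_n^*$ \citep{CJN} is a measurable maximiser over $\Theta$, up to $o_P(n^{-1})$, of
\[
\widetilde M_n^*(\theta)=\En\bigl[(\xi_\bi-1)m_{\beta(\theta)}(W_\bi)\bigr]-\tfrac12(\theta-\widehat\theta_n)'\widetilde A_n(\theta-\widehat\theta_n).
\]

\begin{proposition}[Proposition~1(a) of CR]\label{prp:ms}
Let Assumptions~\ref{asm:array}, \ref{asm:model} and~\ref{asm:smooth} hold, and let $n/N_{n,k}\to\lambda_k\ge0$ for each $k$. Then $\widehat\beta_n\pto\beta_0$, $A_0$ is positive definite, and \eqref{eq:main} holds with $\theta_0=0$ and the quantities in \eqref{eq:scores}. If also $\widetilde A_n\pto A_0$, then under either scheme
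\[
d_{\rm BL}\Bigl(\mathcal L\bigl(n^{1/2}(\widetilde\theta_n^*-\widehat\theta_n)\bigm|(W_\bi)_{\bi\in\mathcal I_n}\bigr),\ N(0,V)\Bigr)\pto0 .
\]
\end{proposition}

The matrix $V$ may be singular. The proof, in Appendix~\ref{app:ms}, applies Lemmas~\ref{lem:uniform} and~\ref{lem:argmax} directly.

\appendix

\section{Proofs for Section~\ref{sec:general}}
\label{app:general}

\subsection{Proof of Lemma~\ref{lem:moment}}

Put $\delta=\min\{1,P|f|+n^{-1}\}$ and $\rho_\bi=\rho_\bi[f]$. Then $n\delta\ge1$, $|\rho_\bi|\le4K$ and $\E|\rho_\bi|\le4K\delta$. Since the weights are admissible,
\begin{equation}\label{eq:expand}
\E\bigl(R_n^w[f]\bigr)^q\le\frac{C}{|\mathcal I_n|^q}\sum_{\bi^1,\dots,\bi^q\in\mathcal I_n}\bigl|\E[\rho_{\bi^1}\cdots\rho_{\bi^q}]\bigr| .
\end{equation}
For a tuple $(\bi^1,\dots,\bi^q)$ and a cluster $v$, let $d_v$ be the number of cells of the tuple in $v$, counted with multiplicity. Let $r=\sum_v(d_v-1)_+$ be the number of \emph{repeats}.

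\emph{Step 1: repeats are rare.}
Draw the $Kq$ coordinates of a uniformly random tuple one at a time. Each repeats an earlier cluster with conditional probability at most $q/n$. So the fraction of tuples with $r$ repeats is at most $\binom{Kq}{r}(q/n)^r\le Cn^{-r}$.

\emph{Step 2: each cell must share two clusters.}
Suppose that for some cell $\bi$ of the tuple and some $k$, all clusters of $\bi$ other than $(k,i_k)$ have $d_v=1$. Then no latent variable of $\bi$, except possibly $U_{k,i_k}$, enters another factor. Integrating these variables out gives $\E[\rho_\bi\mid U_{k,i_k}]=0$, so the term vanishes. Every non-zero term therefore has $\sum_{v:d_v\ge2}d_v\ge2q$.

\emph{Step 3: few repeats force many independent cells.}
Fix a non-zero term. Take a largest family of its cells in which no two share a cluster, and let $\nu$ be its size. These cells are independent, so the term is at most $C\delta^\nu$. By maximality, the set $S$ of their $K\nu$ clusters meets all $q$ cells, so $\sum_{v\in S}d_v\ge q$. With Step~2,
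\begin{equation}\label{eq:count}
2r=\sum_{v:d_v\ge2}d_v+\sum_v(d_v-2)_+\ge2q+(q-2|S|)_+ .
\end{equation}
Thus $r\ge q$ and $r-q+K\nu\ge q/2$, whence $r-q+\nu\ge q/(2K)$. The term is therefore at most
\[
C\delta^\nu\le C(n\delta)^{r-q}\delta^\nu\le Cn^{r-q}\delta^{q/(2K)} .
\]
Multiplying by the fraction in Step~1 and summing over $r\le Kq$ bounds \eqref{eq:expand} by $Cn^{-q}\delta^{q/(2K)}$, as claimed.

The last assertion is needed only for Theorem~\ref{thm:two}. When $K=2$, the cells are the edges of a bipartite multigraph on the clusters. K\H{o}nig's theorem says that in such a graph a largest matching and a smallest vertex cover have equal size. So \eqref{eq:count} holds for a set $S$ with $|S|=\nu$, and $r-q+\nu\ge q/2$. \qed

\subsection{Proof of Lemma~\ref{lem:uniform}}

Write $\Psi_t=\Psi_{t,n^{-2}}$ and $\bar D_n=\sum_k\En[D_k(U_{k,i_k})]$, so that $\E\bar D_n\le C$. If $|f|\le\Psi$, then by \eqref{eq:decomp},
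\[
|\rho_\bi[f]|\le\Psi(W_\bi)+\sum_kP_k\Psi(U_{k,i_k})+(K-1)P\Psi=\rho_\bi[\Psi]+2\sum_kP_k\Psi(U_{k,i_k}).
\]
Hence, for each $t\in T$, almost surely,
\begin{equation}\label{eq:bracket}
\sup_{s\in T:\|s-t\|\le n^{-2}}|R_n^w[m_s-m_t]|\le C\bigl(|R_n[\Psi_t]|+n^{-2}\bar D_n\bigr).
\end{equation}
Let $T_n$ be an $n^{-2}$-net of $T$ with at most $Cn^{2d}$ points, and set
\[
b(t)=\|t-t_0\|^2+n^{-1},\qquad Z_t=\frac{|R_n^w[m_t-m_{t_0}]|+|R_n[\Psi_t]|}{b(t)} .
\]
We have $b(t)\le3b(s)$ when $\|s-t\|\le n^{-2}$. By \eqref{eq:bracket}, the supremum in the lemma is therefore at most $C(\max_{t\in T_n}Z_t+\bar D_n/n)$.

Each of $P|m_t-m_{t_0}|$, $P\Psi_t$ and $n^{-1}$ is at most $Cb(t)^{1/2}$. Lemma~\ref{lem:moment} and $b(t)\ge n^{-1}$ give
\[
\|Z_t\|_q\le Cn^{-1}b(t)^{1/(4K)-1}\le Cn^{-1/(4K)} .
\]
With $q=16Kd$, we get $\E\max_{T_n}Z_t\le|T_n|^{1/q}\max_{T_n}\|Z_t\|_q\le Cn^{-1/(8K)}$. \qed

\subsection{Proof of Lemma~\ref{lem:argmax}}

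Let $h=\theta_n-\theta_0$ and $g=A_0^{-1}S_n=O_P(\sigma_n)$. Both tend to zero in probability. So there is a non-random $\eta_n\to0$ such that, with probability tending to one, $\|h\|,\|g\|\le\eta_n$ and $\theta_0+g\in\Theta$. Comparing $Q_n(\theta_0+h)$ with $Q_n(\theta_0+g)$ and completing the square gives
\[
\tfrac12(h-g)'A_0(h-g)\le o_P(1)\bigl(\|h\|^2+\|g\|^2+\sigma_n^2\bigr)\le o_P(1)\|h-g\|^2+o_P(\sigma_n^2).
\]
As $A_0$ is positive definite, the first term on the right can be absorbed on the left. Hence $h-g=o_P(\sigma_n)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The vector $\bar\psi_n$ is a sum of $K$ independent averages of i.i.d.\ vectors, so $A_0^{-1}n^{1/2}\bar\psi_n\leadsto N(0,V)$. By \eqref{eq:decomp} and Assumption~\ref{asm:general}(i)--(ii),
\begin{equation}\label{eq:quad}
\widehat M_n(\theta_0+h)-\widehat M_n(\theta_0)=h'\bar\psi_n-\tfrac12h'A_0h+R_n[m_{\theta_0+h}-m_{\theta_0}]+e_n(\theta_0+h),
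\end{equation}
with $e_n$ negligible. Let $\eta_n\to0$ and fix $L>0$. Treating $\|h\|\le Ln^{-1/2}$ and $\|h\|>Ln^{-1/2}$ separately, Assumption~\ref{asm:general}(iii) gives
\[
\sup_{\|h\|\le\eta_n}\frac{|R_n[m_{\theta_0+h}-m_{\theta_0}]|}{\|h\|^2+n^{-1}}\le o_P(1)+L^{-2}O_P(1),
\]
where the $O_P(1)$ term does not depend on $L$. So the $R_n$ term is negligible too, and Lemma~\ref{lem:argmax} applies. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Step~1 is Kolmogorov's chaining argument, fed by Lemma~\ref{lem:moment}. The conditioning in Step~2 and the identification of the limit in Step~3 follow CR. We use three published facts.
\begin{enumerate}[(F1)]
\item On a Euclidean ball, convergence of finite-dimensional laws and asymptotic equicontinuity in probability imply weak convergence in the supremum norm to a process with continuous paths \citep[Section~1.5]{VW}.
\item A continuous Gaussian process on $\R^d$ whose increments between distinct points have positive variance almost surely has at most one maximiser \citep[Lemma~2.6]{KP}.
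\item Suppose random functions on $\R^d$ converge weakly, uniformly on compact sets, to a continuous process that almost surely tends to $-\infty$ at infinity and has a unique maximiser. Then any $O_P(1)$ sequence maximising them up to $o_P(1)$ converges in law to that maximiser \citep[Theorem~2.7]{KP}.
\end{enumerate}
Take $\theta_0=0$ and $n$ large. Let $r_n=n^{2/3}$ and $\W_n(u)=r_n^2R_n[m_{u/r_n}-m_0]$ for $\|u\|\le\eta_0r_n$. Assumption~\ref{asm:bracket} holds on $\mathcal N$, with the universally measurable suprema of Assumption~\ref{asm:two}(iii) as brackets and $D_k=\E[\dot m\mid U_{k,1}]+2/\eta_0$. The means of the $D_k$ are bounded in $n$.

\emph{Step 1: oscillations.}
Lemma~\ref{lem:moment}, with exponent $1/2$ and $q=48d$, gives
\[
\|\W_n(u)-\W_n(v)\|_q\le C\bigl(\|u-v\|^{1/2}+n^{-1/6}\bigr),\qquad\|r_n^2R_n[\Psi_t]\|_q\le Cn^{-1/6}.
\]
Let $1\le L\le\eta_0r_n$, and let $J$ be the least integer with $2^J\ge\eta_0n^2$. For $0\le l\le J$, choose an $L2^{-l}$-net of the ball of radius $L$ with at most $C2^{ld}$ points, and let $u_l$ be a net point nearest to $u$. If $\|u-v\|\le L2^{-j}$ with $0\le j\le J$, join $u$ to $v$ through $u_J,\dots,u_j,v_j,\dots,v_J$.

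At level $l$ there are at most $C4^{ld}$ possible links, each of length at most $3L2^{-l}$. The largest increment over them has mean at most $C2^{l/24}(L^{1/2}2^{-l/2}+n^{-1/6})$. By \eqref{eq:bracket}, the two end links contribute at most $C(2^{J/24}n^{-1/6}+n^{-2/3})$ in mean. Summing, and using $2^{J/24}\le Cn^{1/12}$,
\[
\E\sup_{\|u\|,\|v\|\le L,\ \|u-v\|\le L2^{-j}}|\W_n(u)-\W_n(v)|\le C\bigl(L^{1/2}2^{-j/4}+n^{-1/12}\bigr).
\]
This gives asymptotic equicontinuity on every ball. Taking $j=0$ and $v=0$, and summing over dyadic shells, also gives
\begin{equation}\label{eq:growth}
\E\,\Xi_n\le C,\qquad\Xi_n=\sup_{\|u\|\le\eta_0r_n}\frac{|\W_n(u)|}{1+\|u\|}.
\end{equation}

\emph{Step 2: the limit process.}
Fix finitely many points $v_l$ and scalars $a_l$. Let $f=\sum_la_l(m_{v_l/r_n}-m_0)$ and $\bar f(U^\circ)=\E[f(W)\mid U^\circ]$. Then $|f|\le C$, $\E[|f(W)|\mid U^\circ]\le C\dot m/r_n$, and
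\[
\sum_la_l\W_n(v_l)=r_n^2\En[f(W_\bi)-\bar f(U_\bi^\circ)]+r_n^2R_n[\bar f],
\]
where $R_n[\bar f]$ is formed from the array $(U_\bi^\circ)$. Distinct cells share at most one cluster, so the $\rho_\bi[\bar f]$ are uncorrelated. The last term thus has second moment at most $Cr_n^4n^{-2}\E\bar f^2\le Cn^{-2/3}$.

Given all cluster shocks, the first term is a sum of independent centred variables bounded by $Cn^{-2/3}$. Its conditional variance is
\[
\frac{n^2}{|\mathcal I_n|}\,\En\bigl[r_n\var\{f(W_\bi)\mid U_\bi^\circ\}\bigr].
\]
The summands are at most $C\dot m(U_\bi^\circ)$, so by \eqref{eq:lln} this variance is $r_nPf^2+o_P(1)$. By Assumption~\ref{asm:two}(iv) and polarisation, $r_nPf^2\to\var\sum_la_l\W(v_l)$. Lindeberg's theorem now shows that the conditional characteristic function of the first term converges in probability to that of $\sum_la_l\W(v_l)$.

By (F1), $\W_n\leadsto\W$ on every ball. The convergence is joint with any weakly convergent vector that is a function of the cluster shocks, and the two limits are independent. The bound \eqref{eq:growth} passes to the limit on each ball, so $\W$ almost surely grows at most linearly. Hence $\calZ$ exists. Since $\W(0)=0$ and $\var\{\W(u)-\W(v)\}=\Lambda(u-v)$, $\calZ$ is unique by (F2), $\W$ has stationary increments, and $\W(-\,\cdot)$ has the law of $\W$. In particular, $\calZ$ is symmetric.

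\emph{Step 3: the maximiser.}
We have $\sigma_n\to0$ and $\E\|\Delta_k\|^2/N_{n,k}\le C\sigma_n^2$. So $\bar\psi_n=O_P(\sigma_n)$, and Assumption~\ref{asm:two}(ii) gives Lindeberg's condition for $\bar\psi_n/\sigma_n$. Expansion \eqref{eq:quad} holds with $e_n$ being $r_n^{-1}$-negligible, and on $\mathcal N$,
\[
|R_n[m_h-m_0]|\le\Xi_n\bigl(r_n^{-2}+r_n^{-1}\|h\|\bigr)\le2c_n\Xi_n\bigl(\sigma_n^2+\|h\|^2\bigr).
\]
If $c_n\to0$, this term is $\sigma_n$-negligible, and Lemma~\ref{lem:argmax} proves (a).

If $r_n^2\Omega_n\to\Omega$, then $r_n\bar\psi_n\leadsto G$. For $\widehat u=r_n\widehat\theta_n$, comparing $\widehat M_n(\widehat\theta_n)$ with $\widehat M_n(0)$ gives
\[
\tfrac12\widehat u'A_0\widehat u\le O_P(1)(1+\|\widehat u\|)+o_P(1)\|\widehat u\|^2,
\]
so $\widehat u=O_P(1)$. Set $\widehat M_n=-1$ outside $\Theta$. By \eqref{eq:quad} and Step~2, $r_n^2\{\widehat M_n(u/r_n)-\widehat M_n(0)\}$ converges weakly on every ball to $u'G-\frac12u'A_0u+\W(u)$, with $G$ independent of $\W$. Substitute $u=A_0^{-1}G+v$ and condition on $G$. By stationarity of the increments, the maximising $v$ is unique, independent of $G$ and distributed as $\calZ$. Now (F3) proves (b).

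Finally, any subsequence has a further one on which $c_n\to c$ and $\sigma_n^{-2}\Omega_n\to\Omega_*$. Use (a) if $c=0$, and (b) with $\Omega=c^{-2}\Omega_*$ if $c>0$. In either case both laws in the theorem converge to the convolution of $N(0,A_0^{-1}\Omega_*A_0^{-1})$ with $\mathcal L(c\calZ)$. \qed

\section{Proofs for Section~\ref{sec:ms}}
\label{app:ms}

\subsection{Proof of Proposition~\ref{prp:ms}}

We treat the sample and the bootstrap together. For admissible $w$, write
\[
\bar w=\En[w_\bi],\qquad\widehat M_n^w(\beta)=\En[w_\bi m_\beta(W_\bi)],\qquad\bar\psi_n^w=\sum_k\En[w_\bi\Delta_k(U_{k,i_k})].
\]
Two elementary facts are used below. The median restriction gives $g_0(X)X'\beta_0\ge0$ almost surely. Also,
\begin{equation}\label{eq:identity}
m_\beta(y,x)=\ind\{y=-1\}+y\ind\{x'\beta\ge0\}\qquad\text{if }x'\beta\ne0 .
\end{equation}

\emph{Step 1: brackets and consistency.}
If $\|\beta-b\|\le\delta$ and $m_\beta(y,x)\ne m_b(y,x)$, then $|x'b|\le|x'(b-\beta)|\le\delta\|x\|$. So $\Psi_{b,\delta}=\ind\{|x'b|\le\delta\|x\|\}$ is a bracket. The band $\{v\in\mathbb S^{d-1}:|v'b|\le\delta\}$ has surface measure at most $C\delta$. Integrating the bound on $p_k$ in polar coordinates gives $P_k\Psi_{b,\delta}\le C\delta D_k$. Thus Assumption~\ref{asm:bracket} holds on $T=\mathbb S^{d-1}$, and $M_0$ is continuous.

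Apply \eqref{eq:lln} to $m_b$ and $\Psi_{b,\delta}$ for $b$ in a fixed finite $\delta$-net of the sphere. This bounds the supremum below by $C\delta+o_P(1)$ for every $\delta>0$, so
\begin{equation}\label{eq:ulln}
\sup_{\beta\in\mathbb S^{d-1}}|\widehat M_n^w(\beta)-\bar wM_0(\beta)|\pto0 .
\end{equation}
With $w\equiv1$, it follows that $M_0(\widehat\beta_n)\ge M_0(\beta_0)-o_P(1)$. For $\beta\ne\beta_0$, \eqref{eq:identity} and Assumption~\ref{asm:model} give
\[
M_0(\beta_0)-M_0(\beta)=\E\bigl[|g_0(X)|\ind\{\sgn(X'\beta)\ne\sgn(X'\beta_0)\}\bigr]>0 .
\]
By compactness, $\widehat\beta_n\pto\beta_0$. So $\widehat\theta_n\pto0$, and with probability tending to one $\widehat\theta_n\in\Theta$ and $\widehat\beta_n=\beta(\widehat\theta_n)$.

\emph{Step 2: the smooth part.}
Let $\varphi_k(x,u)=g_k(x,u)p_k(x\mid u)$ for $k\ge1$. Include the index $k=0$ by setting $\varphi_0=g_0f_X$, $P_0=P$ and $D_0=1$. Where the relevant density is positive, continuity gives $|g_k|\le1$ and, for $k=0$, $\partial_tF\ge0$. Where it vanishes, so does its gradient. Hence Assumption~\ref{asm:smooth} gives, for almost every $u$,
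\[
|\varphi_k|+\|\nabla_x\varphi_k\|\le CD_k(u)(1+\|x\|)^{-d-2},\qquad k=0,\dots,K .
\]
Let $f_\theta=m_{\beta(\theta)}-m_{\beta_0}$ and $\gamma=\theta/(1-\|\theta\|^2)^{1/2}$. For $x=s\beta_0+B_0t$, the inequality $x'\beta(\theta)\ge0$ reads $s\ge-t'\gamma$. By \eqref{eq:identity},
\[
P_kf_\theta(u)=\int_{\R^{d-1}}\int_{-t'\gamma}^0\varphi_k(s\beta_0+B_0t,u)\,ds\,dt .
\]
We have $\|s\beta_0+B_0t\|\ge\|t\|$, and $(1+\|t\|)^{-d}$ is integrable on $\R^{d-1}$. By dominated convergence, the integral is $C^2$ in $\gamma$, with first and second derivatives bounded by $CD_k(u)$. The same then holds in $\theta$ for $\|\theta\|\le1/2$. Since $\gamma=\theta+O(\|\theta\|^3)$, Taylor's theorem gives, for $\|\theta\|\le\delta\le1/2$,
\begin{equation}\label{eq:taylor}
\bigl|P_kf_\theta(u)-\theta'\Delta_k(u)+\tfrac12\theta'H_k(u)\theta\bigr|\le\|\theta\|^2\omega_k(\delta,u).
\end{equation}
Here $\Delta_k(u)=\int t\varphi_k(B_0t,u)\,dt$, $H_k(u)=\int tt'\,\beta_0'\nabla_x\varphi_k(B_0t,u)\,dt$, and $\omega_k(\delta,u)\le CD_k(u)$ is the oscillation of the Hessian on $\{\|\theta\|\le\delta\}$. Both $\Delta_k$ and $H_k$ are square-integrable. By dominated convergence, $\E\omega_k(\delta,\cdot)\to0$ as $\delta\to0$.

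The continuous function $\varphi_0(x)x'\beta_0$ is non-negative almost everywhere, hence everywhere. So $\varphi_0=0$ and $\beta_0'\nabla\varphi_0\ge0$ on $\beta_0^\perp$. At each point of this hyperplane either $g_0=0$ or $f_X$ and its gradient vanish, so there $\beta_0'\nabla\varphi_0=f_X\beta_0'\nabla g_0$. Thus $\Delta_0=0$ and $H_0=A_0$, which is positive definite by Assumption~\ref{asm:smooth}(iii). Taking expectations in \eqref{eq:taylor} and comparing with the case $k=0$ gives $\E\Delta_k=0$ and $\E H_k=A_0$.

\emph{Step 3: the estimator.}
Multiply \eqref{eq:decomp}, with $f=f_\theta$, by $w_\bi$ and average. By \eqref{eq:taylor},
\begin{equation}\label{eq:master}
\widehat M_n^w(\beta(\theta))-\widehat M_n^w(\beta_0)=\theta'\bar\psi_n^w-\tfrac12\bar w\,\theta'A_0\theta+e_n(\theta),
\end{equation}
where, for $\|\theta\|\le\delta\le1/2$,
\[
|e_n(\theta)|\le|R_n^w[f_\theta]|+C\|\theta\|^2\sum_{k=1}^K\Bigl\{\bigl\|\En[w_\bi(H_k(U_{k,i_k})-A_0)]\bigr\|+\En[\omega_k(\delta,U_{k,i_k})]+\omega_0(\delta)\Bigr\}.
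\]
The first term is negligible by Lemma~\ref{lem:uniform}, because $\|\beta(\theta)-\beta_0\|^2\le2\|\theta\|^2$. For $\delta=\eta_n\to0$, the braces tend to zero in mean, by \eqref{eq:lln} and Step~2. So $e_n$ is negligible. Also $\bar\psi_n^w=O_P(n^{-1/2})$ by \eqref{eq:lln}. For $w\equiv1$, Lemma~\ref{lem:argmax} and the central limit theorem for $\bar\psi_n$ give \eqref{eq:main}.

\emph{Step 4: the bootstrap.}
Let $E_n$ be the whole sample space for multiplier weights, and $\{\min_k\bar\xi_k>1/2\}$ for pigeonhole weights. Then $\Pr(E_n)\to1$, and $w_\bi=(\xi_\bi-1)\ind_{E_n}$ is admissible with $\bar w=0$. Comparing $\widetilde M_n^*$ at $\widetilde\theta_n^*$ and $\widehat\theta_n$, and using \eqref{eq:ulln}, gives
\[
(\widetilde\theta_n^*-\widehat\theta_n)'\widetilde A_n(\widetilde\theta_n^*-\widehat\theta_n)\le o_P(1).
\]
Hence $\widetilde\theta_n^*\pto0$. By \eqref{eq:master} and $\widetilde A_n\pto A_0$, up to a negligible term,
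\[
\widetilde M_n^*(\theta)-\widetilde M_n^*(0)=\theta'\bigl(\bar\psi_n^w+\widetilde A_n\widehat\theta_n\bigr)-\tfrac12\theta'A_0\theta .
\]
Lemma~\ref{lem:argmax}, still centred at zero, yields $\widetilde\theta_n^*-\widehat\theta_n=A_0^{-1}\bar\psi_n^w+o_P(n^{-1/2})$.

Write $\Delta_{k,j}=\Delta_k(U_{k,j})$, with average $\bar\Delta_k$ over $j\le N_{n,k}$. Averaging $\xi_\bi$ over all coordinates but the $k$th shows that, on $E_n$,
\[
\bar\psi_n^w=\sum_k\frac{b_k}{N_{n,k}}\sum_{j=1}^{N_{n,k}}(\xi_{k,j}-\E\xi_{k,j})(\Delta_{k,j}-\bar\Delta_k),
\]
where $b_k=1$ for multiplier weights and $b_k=1/\bar\xi_k\pto1$ for pigeonhole weights. Let $S_n^*$ be this sum with every $b_k$ replaced by one. Each of its $K$ terms is $O_P(n^{-1/2})$, so
\[
n^{1/2}(\widetilde\theta_n^*-\widehat\theta_n)=A_0^{-1}n^{1/2}S_n^*+\varepsilon_n,\qquad\varepsilon_n\pto0 .
\]
By the strong law, almost surely the sample covariance of the $\Delta_{k,j}$ tends to $\E[\Delta_k\Delta_k']$ and $\max_{j\le N_{n,k}}\|\Delta_{k,j}\|^2/N_{n,k}\to0$. Given the latent variables, Lindeberg's theorem therefore gives $A_0^{-1}n^{1/2}S_n^*\leadsto N(0,V)$ almost surely. By bounded convergence, the bounded Lipschitz distance of this conditional law from $N(0,V)$ tends to zero in mean. The data are functions of the latent variables, so by Jensen's inequality the same is true given the data. Adding $\varepsilon_n$ changes the mean distance by at most $\E\min\{2,\|\varepsilon_n\|\}\to0$. \qed

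\end{document}
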